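# Approximate Convexity of the Discrete Time-Cost Tradeoff Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

The time-cost tradeoff curve of a linear project is convex, but that of a discrete project need not be. We determine how far from convex it can be when durations are integers and no activity can be shortened by more than $\ell$ time units. If the convex envelope of the curve promises duration $T$ for some budget, then this budget buys a schedule of length less than $T+\sqrt{(\ell-1)T/2}+\ell$, whatever the precedence constraints and prices. With $1+\varepsilon$ times the budget, the excess over $T$ is less than $(\ell-1)/(2\varepsilon)+\ell$. For every fixed $\ell\geqslant2$, both bounds are tight up to terms of lower order.

For the same class of projects, our technique gives a $(1+\varepsilon)$-approximation algorithm for the Deadline Problem with running time $(2\ell/\varepsilon)^{O(w)}$ times a polynomial, where $w$ is the treewidth of the edge diagram. Solving this problem exactly is W[1]-hard with parameter $w$, already for $\ell=2$.

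**key words:** time-cost tradeoff, convexity, duality gap, local search, approximation scheme

## 1 Introduction

A *discrete project* is given by its *edge diagram*. This is an acyclic directed graph with a source $s$ and a sink $s'$ in which every vertex lies on an $s$–$s'$–path. The vertices are called *events*, and the edges form the set $J$ of *activities*. Each activity $j$ has two integral durations $0\leqslant h_j\leqslant k_j$ and a *price* $c_j\geqslant0$. It takes time $k_j$ for free, or it can be *crashed* to time $h_j$ at cost $c_j$. An activity is *fixed* if $h_j=k_j$ and *crashable* otherwise. A fixed activity of duration 0 is a *dummy*.

For a positive integer $\ell$, we say that the project has *range at most $\ell$* if $k_j-h_j\leqslant\ell$ for all $j$. This class contains the instances of the $\ell$-DTCT Problem of Skutella (1998), in which all durations belong to $\{0,\dots,\ell\}$. As in that paper, two durations per activity are enough. An activity with durations $d_1<\dots<d_q$ and costs $\gamma_1\geqslant\dots\geqslant\gamma_q=0$ is equivalent to $q-1$ parallel activities with durations $d_1,d_i$ and prices $\gamma_{i-1}-\gamma_i$, for $2\leqslant i\leqslant q$. Their range is at most $d_q-d_1$.

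A *schedule* $\pi$ assigns an integral time to each event such that $\pi(s)=0$ and every activity $j=(u,v)$ is allotted time
$$\pi_j:=\pi(v)-\pi(u)\geqslant h_j .$$
It crashes the activities with $\pi_j<k_j$. Its *cost* $c(\pi)$ is the sum of their prices, and its *length* is $t(\pi):=\pi(s')$. The Budget Problem and the Deadline Problem ask for schedules attaining
$$T_{opt}(B):=\min\{t(\pi)\mid c(\pi)\leqslant B\}\qquad\text{and}\qquad B_{opt}(T):=\min\{c(\pi)\mid t(\pi)\leqslant T\},$$
respectively. We compare the tradeoff curve $T_{opt}$ with its convex envelope
$$T_{conv}(B):=\min\big\{E[t(\pi)]\ \big|\ \pi\text{ is a random schedule with }E[c(\pi)]\leqslant B\big\}.$$
The envelope is the Lagrangian bound for the Budget Problem. Its breakpoints are the solutions that one finds by minimizing the crashing cost plus an overhead per unit of time.

Fulkerson (1961) and Kelley (1961) proved that the tradeoff curve is convex if activities can be shortened continuously at linear cost. By integrality, discrete projects of range 1 inherit this property in the form $T_{opt}=\lceil T_{conv}\rceil$; compare Corollary 4.2 of Skutella (1998). A special case is the theorem of Greene and Kleitman (1976) that the largest size of a union of $T$ antichains in a partial order is concave in $T$.

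Convexity fails from range 2 on, and so does tractability. The 2-DTCT Problem is NP-hard (De et al., 1997). Inapproximability results for the general problem are due to Deĭneko and Woeginger (2001) and, under the Unique Games Conjecture, to Svensson (2013) and Daboul et al. (2020). Grigoriev and Woeginger (2004) give exact algorithms for special classes of precedence constraints.

We ask how much of the convexity survives: *how large can $T_{opt}(B)-T_{conv}(B)$ be for a project of range at most $\ell$?* The question is suggested by a remark following Theorem 5.3 in Skutella (1998). He points out that a hard project need not stay hard when copies of it are put in series, because the budget may be spread unevenly over the copies. The difference $T_{opt}(B)-T_{conv}(B)$ is exactly what an uneven distribution can gain per copy in the limit.

To our knowledge, the question has not been studied for general precedence constraints. For activities in series the problem is a knapsack problem, and the difference is less than $\ell$. Bounds of this kind hold for separable problems in general (Aubin and Ekeland, 1976), but they grow with the number of coupling constraints. Skutella's algorithms round a linear relaxation whose curve lies below $T_{conv}$. With $T=T_{conv}(B)$, they give $T_{opt}(B)\leqslant\ell\lceil T\rceil$ for the $\ell$-DTCT Problem, $T_{opt}(B)\leqslant\lceil\frac32\lceil T\rceil\rceil$ for $\ell=2$, and $T_{opt}((1+\varepsilon)B)\leqslant(1+1/\varepsilon)T$.

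A loss proportional to $T$ is inherent in that relaxation. Take $2m$ stages in series, each consisting of two parallel activities of price 1 with durations $\{0,1\}$ and $\{0,2\}$. For the budget $m$ the relaxation has value $2m$, while $T_{conv}(m)=3m$.

Our main result is that the true loss is of order $\sqrt T$. For projects of range at most $\ell$ we prove
$$T_{opt}(B)<T+\sqrt{\frac{(\ell-1)T}{2}}+\ell\qquad\text{and}\qquad T_{opt}\big((1+\varepsilon)B\big)<T+\frac{\ell-1}{2\varepsilon}+\ell .$$
For each fixed $\ell\geqslant 2$, instances of the $\ell$-DTCT Problem attain the middle term of each bound asymptotically, including its constant. The method also shows that a schedule is within a factor $(M+\ell-1)/(M-\ell+1)$ of optimal for its deadline if it cannot be improved by moving events by at most $M\geqslant\ell$ time units. This leads to an approximation scheme for the Deadline Problem that meets the deadline exactly and is fixed-parameter tractable in $\ell$, $1/\varepsilon$, and the treewidth of the edge diagram. We show that the exact problem is W[1]-hard in the treewidth, even for $\ell=2$.

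All positive results rest on one way of combining two schedules, which is described in Section 2. Section 3 proves the upper bounds and Section 4 the matching lower bounds. Section 5 treats local optimality and bounded treewidth.

## 2 Splicing Two Schedules

From now on all projects have range at most $\ell$, and we write $\lambda:=\ell-1$.

For linear projects, two schedules can be combined by taking their average. This is useless for discrete projects, since the average may crash every activity that either schedule crashes. Instead, we build a schedule that looks locally like a shifted copy of one of the two. Which one it follows depends on their difference.

For $A\subseteq\mathbb Z$ define $g_A:\mathbb Z\to\mathbb Z$ by $g_A(0)=0$ and
$$g_A(z+1)-g_A(z)=\begin{cases}1&\text{if }z\in A,\\0&\text{otherwise.}\end{cases}$$
The *splice* of two schedules $\pi$ and $\pi'$ along $A$ is
$$\sigma^A(v):=\pi(v)+g_A\big(\pi'(v)-\pi(v)\big).$$
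If $A$ is a half-line, this is the minimum or maximum of translates of $\pi$ and $\pi'$. These are the operations behind L-convexity (Murota, 2003). Our cost function is not L-convex, but each activity can be harmed only by changes of $A$ within a short interval.

**Lemma 2.1.** *Every splice $\sigma^A$ is a schedule, and it crashes no activity that is crashed in neither $\pi$ nor $\pi'$. For each activity $j$ that is crashed in exactly one of them, there is a set $K_j$ of $\ell$ consecutive integers, independent of $A$, with the following properties.*

*a) If $j$ is crashed in $\pi$ only and $K_j\subseteq A$, then $\sigma^A$ does not crash $j$.*

*b) If $j$ is crashed in $\pi'$ only and $K_j\cap A=\emptyset$, then $\sigma^A$ does not crash $j$.*

*Proof.* Let $\delta:=\pi'-\pi$. For $j=(u,v)$, let $I_j$ be the set of integers $z$ with $\min\{\delta(u),\delta(v)\}\leqslant z<\max\{\delta(u),\delta(v)\}$. Then $|I_j|=|\pi'_j-\pi_j|$ and
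$$\sigma^A_j=\begin{cases}\pi_j+|I_j\cap A|&\text{if }\pi_j\leqslant\pi'_j,\\ \pi'_j+|I_j\setminus A|&\text{otherwise.}\end{cases}\tag{2.1}$$
So $\sigma^A_j$ lies between $\pi_j$ and $\pi'_j$. Together with $\sigma^A(s)=0$, this proves the first assertion.

If $j$ is crashed in exactly one of the two schedules, then $k_j-\min\{\pi_j,\pi'_j\}$ is at most $|I_j|$ and at most $k_j-h_j\leqslant\ell$. Choose $K_j$ so that it contains this many elements of $I_j$. Both a) and b) follow from (2.1). □

A periodic set $A$ allows us to prescribe the length of the splice, and a random shift of it treats all activities alike.

**Lemma 2.2.** *Let $\pi,\pi'$ be schedules, let $D:=t(\pi')-t(\pi)$, and let $H$ be an integer with $\lambda<H<D$. There is a random schedule, always of length $t(\pi)+H$, that crashes an activity with probability*

*a) $0$, if it is crashed in neither $\pi$ nor $\pi'$;*

*b) at most $1-(H-\lambda)/D$, if it is crashed in $\pi$ only;*

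*c) at most $(H+\lambda)/D$, if it is crashed in $\pi'$ only.*

*Proof.* Splice along $A:=\theta+\{0,\dots,H-1\}+D\mathbb Z$, where $\theta$ is uniform in $\{0,\dots,D-1\}$. The length of the splice is $t(\pi)+g_A(D)=t(\pi)+H$. A given set of $\ell$ consecutive integers is contained in $A$ for at least $H-\lambda$ values of $\theta$, and it meets $A$ for at most $H+\lambda$ values. Now apply Lemma 2.1. □

## 3 The Distance from the Convex Envelope

A point of the envelope is a mixture of a short, expensive schedule $\pi$ and a long, cheap schedule $\pi'$. Patching two such Lagrangian solutions together is a familiar approach to budgeted problems; see Berger et al. (2011) for matchings. If the lengths of $\pi$ and $\pi'$ are close, we simply take $\pi'$. If they are far apart, the errors $\lambda/D$ in Lemma 2.2 are small, and we can compensate for them with a little money or a little time. To convert time into savings, we splice $\pi$ with the schedule $\pi+\pi'$.

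**Theorem 3.1.** *Consider a project of range at most $\ell$ and a budget $B\geqslant0$, and let $T:=T_{conv}(B)$. Then*

*a) $T_{opt}(B)\leqslant\big\lceil T+\sqrt{(\ell-1)T/2}\,\big\rceil+\ell-1$;*

*b) $T_{opt}\big((1+\varepsilon)B\big)\leqslant\big\lceil T+(\ell-1)/(2\varepsilon)\big\rceil+\ell-1$ for every $\varepsilon>0$.*

*Proof.* In the definition of $T_{conv}(B)$ it suffices to use one earliest start schedule for each set of crashed activities. This gives a finite linear program with two constraints besides non-negativity. Hence some optimal mixture uses at most two schedules. If one schedule suffices, there is nothing to prove. Otherwise neither of the two dominates the other, and we have schedules $\pi,\pi'$ and $0<p<1$ with
$$D:=t(\pi')-t(\pi)>0,\qquad T=t(\pi)+pD,\qquad c(\pi')\leqslant(1-p)c(\pi)+pc(\pi')\leqslant B.$$

Put $y:=\sqrt{\lambda T/2}$ in case a) and $y:=\lambda/(2\varepsilon)$ in case b). Let $x:=pD$ and $H:=\lceil x+y\rceil+\lambda$. The claimed bound is then $t(\pi)+H$. If $H\geqslant D$, the schedule $\pi'$ meets it. We may therefore assume that $\lambda<H<D$.

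Let $\bar p:=x/(x+y+\lambda)$. Since $D>x+y+\lambda$ and $(x+y)(x+y+\lambda)\geqslant(4y+\lambda)x$, we have
$$p\leqslant\bar p\qquad\text{and}\qquad H-\lambda\geqslant x+y\geqslant(4y+\lambda)\bar p.\tag{3.1}$$

In both cases we construct a random schedule of length at most $t(\pi)+H$ that crashes an activity with probability

- $0$, if it is crashed in neither $\pi$ nor $\pi'$;
- at most $\beta(1-p)$, if it is crashed in $\pi$ only;
- at most $\beta p$, if it is crashed in $\pi'$ only.

Here $\beta=1$ in case a), and $1\leqslant\beta\leqslant1+\varepsilon$ in case b). The expected cost is then at most $\beta\big((1-p)c(\pi)+pc(\pi')\big)\leqslant\beta B$, so some outcome is as required.

a) Let $q:=pD/(H+\lambda)\leqslant1$ and $T':=t(\pi')\geqslant D$. With probability $q$ we apply Lemma 2.2 to the pair $(\pi,\pi')$. Otherwise we apply it to the pair $(\pi,\pi+\pi')$, whose lengths differ by $T'$. The schedule $\pi+\pi'$ crashes only activities that are crashed in both $\pi$ and $\pi'$.

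Thus an activity crashed in neither $\pi$ nor $\pi'$ is never crashed. One that is crashed in $\pi'$ only is crashed with probability at most $q(H+\lambda)/D=p$. One that is crashed in $\pi$ only is *not* crashed with probability at least
$$q\,\frac{H-\lambda}{D}+(1-q)\,\frac{H-\lambda}{T'}=p+\frac{(H+\lambda-x)(H-\lambda)-2\lambda pT'}{(H+\lambda)T'}.$$
It remains to show that the last numerator is non-negative. From $T'=T+(1-p)D$ and $T\geqslant x$ we get
$$pT'=x+p(T-x)\leqslant x+\bar p\,(T-x)=\bar p\,(T+y+\lambda).\tag{3.2}$$
Therefore
$$\begin{aligned}(H+\lambda-x)(H-\lambda)&\geqslant(y+2\lambda)(4y+\lambda)\,\bar p&&\text{by (3.1),}\\&\geqslant\big(4y^2+2\lambda(y+\lambda)\big)\,\bar p\\&=2\lambda\,(T+y+\lambda)\,\bar p&&\text{by the choice of }y,\\&\geqslant2\lambda pT'&&\text{by (3.2).}\end{aligned}$$

b) Let $R:=H+\lambda-2p\lambda$, so that $R\geqslant H-\lambda\geqslant pD$. Put $\beta:=(H+\lambda)/R\geqslant 1$. With probability $pD/R$ we apply Lemma 2.2 to $(\pi,\pi')$, and otherwise we take $\pi$.

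Again, an activity crashed in neither schedule is never crashed. One that is crashed in $\pi'$ only is crashed with probability at most $p(H+\lambda)/R=\beta p$. One that is crashed in $\pi$ only is crashed with probability at most $1-p(H-\lambda)/R=\beta(1-p)$. Finally, (3.1) and $2\lambda=4\varepsilon y$ give
$$\beta-1=\frac{2\lambda p}{R}\leqslant\frac{4\varepsilon y\,\bar p}{H-\lambda}\leqslant\varepsilon.\qquad\square$$

The proof is constructive: given $\pi$ and $\pi'$, one has to compare at most $2t(\pi')+2$ schedules. For $\ell=1$, part a) recovers the identity $T_{opt}=\lceil T_{conv}\rceil$. The term $\ell-1$ in a) cannot be reduced, as is shown by a single activity with durations $\{0,\ell\}$ and a budget slightly below its price.

Integrality of the durations matters little. Multiplying them by a common denominator gives the following.

**Corollary 3.2.** *If durations and event times are allowed to be rational and $L:=\max_j(k_j-h_j)$, then $T_{opt}(B)\leqslant T+\sqrt{LT/2}+L$, where $T=T_{conv}(B)$.*

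We can now quantify the effect of an uneven distribution of the budget.

**Corollary 3.3.** *Let $P^m$ consist of $m$ copies in series of a project $P$ of range at most $\ell$, and let $T:=T^P_{conv}(B)$. Then $T^{P^m}_{opt}(mB)/m$ is at least $T$ and tends to $T$ as $m\to\infty$. Giving each copy the budget $B$ loses less than $\sqrt{(\ell-1)T/2}+\ell$ time units per copy.*

*Proof.* A schedule of $P^m$ of cost at most $mB$ splits into $m$ schedules of $P$. Their uniform mixture has expected cost at most $B$, so their average length is at least $T$. Conversely, in the notation of the previous proof, use $\pi'$ on $\lceil pm\rceil$ copies and $\pi$ on the others. This costs at most $mB$ and takes time at most $mT+D$. If a single schedule attains $T$, use it on all copies. The last assertion follows from Theorem 3.1 a). □

## 4 Matching Lower Bounds

In this section $\ell\geqslant2$ is fixed, and constants in the $O$-notation may depend on $\ell$.

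**Theorem 4.1.** *For every $\ell\geqslant2$ the following statements hold.*

*a) There are instances of the $\ell$-DTCT Problem and budgets $B$, with $T=T_{conv}(B)$ arbitrarily large, such that*
$$T_{opt}(B)\geqslant T+\sqrt{(\ell-1)T/2}-O(T^{1/4}).$$

*b) For every sufficiently small $\varepsilon>0$ there are an instance of the $\ell$-DTCT Problem and a budget $B$ such that*
$$T_{opt}\big((1+\varepsilon)B\big)\geqslant T_{conv}(B)+(\ell-1)/(2\varepsilon)-O(\varepsilon^{-1/2}).$$

The instances are long, narrow grids in which a schedule can save money either along the rows or along the diagonals. The second pattern is cheaper but takes $D$ more time units. A schedule of intermediate length must change patterns within almost every row and diagonal, and these changes use up the advantage.

Let $D$ be a large integer, let $n\geqslant2D$, and put $N:=n+\lambda$. The project $Q(D,n)$ has events $(r,i)$, with *row* $0\leqslant r\leqslant N$ and *column* $0\leqslant i\leqslant D$. Its source is $(0,0)$ and its sink is $(N,D)$. We read $(r,i)$ as $(r,0)$ if $i<0$ and as $(r,D)$ if $i>D$. The activities are as follows.

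- For $0\leqslant r<N$ and $0\leqslant i\leqslant D$, there is a fixed activity of duration 1 from $(r,i)$ to $(r+1,i)$.
- For $0\leqslant r\leqslant N$ and $0\leqslant i<D$, there is a fixed activity from $(r,i)$ to $(r,i+1)$. It has duration 1 if $r\in\{0,N\}$ and is a dummy otherwise.
- For $0\leqslant r<N$ and $0\leqslant i<D$, there is a dummy from $(r,i+1)$ to $(r+1,i)$.
- For $0\leqslant r<n$ and $-\lambda\leqslant i<D$, there is a *row activity* from $(r,i)$ to $(r,i+\ell)$ and a *diagonal activity* from $(r,i+\ell)$ to $(r+\ell,i)$. Each has durations $\{0,\ell\}$ and price 1.

The diagram is acyclic because all edges increase in the lexicographic order. Let $S(\sigma):=2n(D+\lambda)-c(\sigma)$ denote the *savings* of a schedule $\sigma$, that is, the number of row and diagonal activities it does not crash. Define
$$\pi(r,i):=r+i,\qquad\pi'(r,i):=r+\min\{r+i,D\}+\max\{r+i-N,0\}.$$
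Neither $r$ nor $r+i$ decreases along an edge, and both functions allot at least one time unit to every fixed activity of duration 1. So both are schedules.

The schedule $\pi$ saves exactly the row activities with $0\leqslant i\leqslant D-\ell$. The schedule $\pi'$ saves all diagonal activities. It also saves the row activities with $0\leqslant i\leqslant D-\ell$ for which $r+i\leqslant D-\ell$ or $r+i\geqslant N$. These two conditions describe disjoint triangles, each containing at least $(D-2\ell)^2/2$ activities. Hence
$$\begin{aligned}t(\pi)&=N+D,&S(\pi)&=n(D-\lambda),\\t(\pi')&=N+2D,&S(\pi')&\geqslant n(D+\lambda)+(D-2\ell)^2.\end{aligned}\tag{4.1}$$

We show that the advantage $2\lambda n$ of $\pi'$ is not available to schedules that are noticeably shorter.

**Lemma 4.2.** *There is a constant $C=C(\ell)$ such that, for all sufficiently large $D$ and all $n\geqslant2D$, every schedule $\sigma$ of $Q(D,n)$ with $t(\sigma)\leqslant N+2D-\sqrt D$ satisfies*
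$$S(\sigma)\leqslant n(D-\lambda)+D^2+CD^{3/2}.$$

For the proof we need a lower bound on the price of a change of pattern. Define the *waste* of an integer $z\geqslant0$ as $\omega(z):=z/\ell$ if $z<\ell$, and as $\omega(z):=z/\ell-1$ otherwise. In a non-decreasing sequence of integers, call a block of $\ell$ successive entries a *plateau* if they are equal, and a *ramp* if they are consecutive integers.

**Lemma 4.3.** *Let $(f_m)$ be a non-decreasing sequence of integers. Suppose that one of the blocks starting at positions $a<b$ is a plateau and the other is a ramp. Then*
$$\sum_{a\leqslant m<b}\omega(f_{m+\ell}-f_m)\geqslant\lambda/2.$$

*Proof.* Group the indices $m$ by their residue modulo $\ell$. Within a class, which may be empty, the differences $f_{m+\ell}-f_m$ add up to the difference between the two blocks' entries in that class. The $\ell$ totals obtained in this way are $\ell$ consecutive integers in some order. Now $\omega(z)$ is at least the fractional part of $z/\ell$, and fractional parts are subadditive. So the sum is at least $(0+1+\dots+\lambda)/\ell=\lambda/2$. □

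*Proof of Lemma 4.2.* Let $H:=D-\sqrt D$, and call $d(r,i):=\sigma(r,i)-r-i$ the *delay* of the event $(r,i)$, for $0\leqslant i\leqslant D$. Delays do not decrease along a column. The fixed activities of rows $0$ and $N$ give $d(0,i)\geqslant0$ and $d(N,i)\leqslant H$. So all delays lie in $[0,H]$.

Let $W$ be the sum of $\omega(\sigma_j)$ over all row and diagonal activities. The two activities with index $(r,i)$ are together allotted the time $\sigma(r+\ell,i)-\sigma(r,i)$. For fixed $i$, the sum of these times over $0\leqslant r<n$ is at most $\ell(n+H)$. Thus
$$S(\sigma)\leqslant(D+\lambda)(n+H)-W\leqslant n(D+\lambda)+D^2+\lambda D-W.$$
It therefore suffices to prove $W\geqslant2\lambda n-O(D^{3/2})$. Rows and diagonals each contribute half of this amount.

*Rows.* Fix $0\leqslant r<n$ and put $f_i:=\sigma(r,i)$ for $i\in\mathbb Z$. This sequence is non-decreasing and has plateaus starting at $-\lambda$ and at $D$. If it contains a ramp, then the ramp starts between these positions. Two applications of Lemma 4.3 then show that the row activities of row $r$ waste at least $\lambda$.

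Suppose there is no ramp, and let
$$\Delta_r:=\sum_{i=0}^{D-1}\big(d(r+1,i)-d(r,i)\big).$$
For $0\leqslant i<D$, the dummy from $(r,i+1)$ to $(r+1,i)$ bounds the step $f_{i+1}-f_i$ by $1+d(r+1,i)-d(r,i)$. So at most $\Delta_r$ steps exceed 1, and these add up to at most $2\Delta_r$. All steps together add up to $f_D-f_0\geqslant D-H=\sqrt D$. Hence at least $\sqrt D-2\Delta_r$ steps equal 1.

At most $\lambda\Delta_r$ of these unit steps have a step exceeding 1 among the next $\lambda$ steps. If $f_{i+1}-f_i$ is any other unit step, then $1\leqslant f_{i+\ell}-f_i\leqslant\lambda$, because there is no ramp. The corresponding row activity wastes at least $1/\ell$. So the row wastes at least $\big(\sqrt D-(\ell+1)\Delta_r\big)/\ell$.

In either case the row wastes at least $\lambda$, unless $\Delta_r>(\sqrt D-\ell\lambda)/(\ell+1)$. Since $\sum_r\Delta_r\leqslant D^2$, there are only $O(D^{3/2})$ exceptional rows. The row activities thus waste at least $\lambda n-O(D^{3/2})$.

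*Diagonals.* Fix $m$ with $D+\lambda\leqslant m\leqslant n$, and put $f_r:=\sigma(r,m-r)$ for $m-D-\lambda\leqslant r\leqslant m+\lambda$. This sequence is non-decreasing. Its $D+\lambda$ differences $f_{r+\ell}-f_r$ are the times allotted to the diagonal activities whose index satisfies $r+i+\ell=m$.

The first block of the sequence lies in column $D$, and the last block lies in column $0$. In each column the delay increases at no more than $D$ places. So both blocks are ramps for all but at most $2\lambda D$ values of $m$. Consider an $m$ for which they are.

If the sequence contains a plateau, Lemma 4.3 again gives waste at least $\lambda$. Otherwise all $D+\lambda$ differences are positive. Their sum is
$$\ell\,(f_m-f_{m-D}+\lambda)=\ell\,\big(d(m,0)-d(m-D,D)+\lambda\big)\leqslant\ell(H+\lambda).$$
So at least $D-H=\sqrt D$ of them are smaller than $\ell$, and the waste is at least $\sqrt D/\ell\geqslant\lambda$. The diagonal activities thus waste at least $\lambda n-O(D)$. □

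*Proof of Theorem 4.1.* a) Take $n:=\lceil D^2/(2\lambda)\rceil$ and $B:=c(\pi)-D^2-CD^{3/2}-1$. For large $D$ we have $n\geqslant 2D$ and $B>0$. Lemma 4.2 gives $T_{opt}(B)>N+2D-\sqrt D$.

By (4.1), $c(\pi)-c(\pi')\geqslant2D^2-4\ell D$. So the mixture of $\pi$ and $\pi'$ that gives $\pi'$ the weight
$$\frac{D^2+CD^{3/2}+1}{2D^2-4\ell D}=\frac12+O(D^{-1/2})$$
has expected cost at most $B$. Every schedule has length at least $N+D$, and hence $N+D\leqslant T\leqslant N+\frac32D+O(\sqrt D)$. It follows that $T_{opt}(B)-T\geqslant D/2-O(\sqrt D)$. Since $T=D^2/(2\lambda)+O(D)$, we have $D/2=\sqrt{\lambda T/2}-O(1)$, and a) follows.

b) Take $D:=\lfloor\lambda/\varepsilon\rfloor-3\lambda$, $n:=D^4$, and $B:=n(D+2\lambda)$. By (4.1), $c(\pi)=n(D+3\lambda)$ and $c(\pi')\leqslant n(D+\lambda)$. So $T_{conv}(B)\leqslant N+\frac32D$. Since $\varepsilon\leqslant\lambda/(D+3\lambda)$, we get for large $D$
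$$(1+\varepsilon)B\leqslant c(\pi)-\frac{\lambda^2n}{D+3\lambda}<c(\pi)-D^2-CD^{3/2}.$$
Lemma 4.2 now yields $T_{opt}((1+\varepsilon)B)>N+2D-\sqrt D\geqslant T_{conv}(B)+D/2-\sqrt D$, which proves b). □

## 5 Local Optimality and the Deadline Problem

For a convex objective, local optima are global. We now prove an approximate version of this for discrete projects. Call a schedule $\sigma$ an *$M$-neighbor* of $\pi$ if $t(\sigma)=t(\pi)$ and $|\sigma(v)-\pi(v)|\leqslant M$ for all events $v$. The analysis averages over shifted intervals, as in the local search algorithm of Gupta and Tardos (2000) for labeling problems.

**Theorem 5.1.** *Consider a project of range at most $\ell$, an integer $M\geqslant\ell$, and a schedule $\pi$ of length $T$. If no $M$-neighbor of $\pi$ is cheaper than $\pi$, then*
$$c(\pi)\leqslant\frac{M+\ell-1}{M-\ell+1}\,B_{opt}(T).$$

*Proof.* Let $\pi'$ be optimal for the deadline $T$. By postponing the sink we may assume $t(\pi')=T$. For $z\in\mathbb Z$, let $\sigma^z$ be the splice of $\pi$ and $\pi'$ along $\{z,\dots,z+M-1\}$. Each $\sigma^z$ is an $M$-neighbor of $\pi$, and only finitely many of them differ from $\pi$.

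A set of $\ell$ consecutive integers is contained in $M-\lambda$ of these intervals and meets $M+\lambda$ of them. Consider the contribution of an activity $j$ to $\sum_z(c(\sigma^z)-c(\pi))$. By Lemma 2.1 it is at most $-(M-\lambda)c_j$ if $j$ is crashed in $\pi$ only, at most $(M+\lambda)c_j$ if $j$ is crashed in $\pi'$ only, and at most 0 otherwise. Hence
$$\sum_{z\in\mathbb Z}\big(c(\sigma^z)-c(\pi)\big)\leqslant(M+\lambda)\,c(\pi')-(M-\lambda)\,c(\pi).\tag{5.1}$$
The left-hand side is non-negative by assumption. □

Let $w$ be the treewidth of the edge diagram, with directions ignored. We use two standard facts; see Cygan et al. (2015, Chapter 7) for the methods. First, a tree decomposition of width $O(w)$ can be found in time $2^{O(w)}|J|^{O(1)}$. Second, suppose each event has at most $q\geqslant2$ admissible values and each edge has a cost, possibly infinite, that depends on the values at its ends. Then dynamic programming finds a cheapest assignment with $q^{O(w)}|J|^{O(1)}$ operations.

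Applied directly to the Deadline Problem, this takes $(T+1)^{O(w)}|J|^{O(1)}$ operations. Local search removes the deadline from the base of the exponential.

**Theorem 5.2.** *Given a project of range at most $\ell$ whose edge diagram has treewidth $w$, a feasible integral deadline $T$, and $0<\varepsilon\leqslant1$, one can compute a schedule of length $T$ and cost at most $(1+\varepsilon)B_{opt}(T)$ with $(2\ell/\varepsilon)^{O(w)}|J|^{O(1)}$ arithmetic operations.*

*Proof.* Write $B^*:=B_{opt}(T)$. Put $M:=\lambda+\lceil4\ell/\varepsilon\rceil$ and $\rho:=(M+\lambda)/(M-\lambda)\leqslant1+\varepsilon/2$.

Call a schedule *normal* if it is the earliest start schedule for some choice of durations, except that the sink is postponed to time $T$. Every schedule of length at most $T$ can be made normal without increasing its cost. Two normal schedules differ by at most $\ell|J|$ at each event.

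Let $\gamma\geqslant0$ be minimal such that crashing all activities of price at most $\gamma$ meets the deadline. Then $\gamma\leqslant B^*$, so the resulting normal schedule costs at most $|J|B^*$. Starting from it, we repeatedly pass to a cheapest $M$-neighbor and make that neighbor normal. Each event has at most $2M+1$ admissible times, so one iteration takes $(2\ell/\varepsilon)^{O(w)}|J|^{O(1)}$ operations.

Inequality (5.1) did not use local optimality. Apply it to the current schedule $\pi$ and a normal optimal schedule $\pi'$. At most $2\ell|J|+M$ terms on its left are non-zero, and its right-hand side equals $-(M-\lambda)(c(\pi)-\rho B^*)$. As long as the excess $c(\pi)-\rho B^*$ is positive, one iteration therefore multiplies it by at most
$$1-\frac{M-\lambda}{2\ell|J|+M}\leqslant1-\frac1{|J|+2}.$$
The cost never increases. After $O\big(|J|\log(2|J|/\varepsilon)\big)$ iterations it is at most $(\rho+\varepsilon/2)B^*\leqslant(1+\varepsilon)B^*$. □

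For fixed $\ell$ and $\varepsilon$, the running time is polynomial even when $w=O(\log|J|)$. Finally, we show that an exact algorithm with running time $f(w)|J|^{O(1)}$ is unlikely to exist. The closest earlier result known to us is the W[1]-hardness of length-bounded cuts with respect to pathwidth (Dvořák and Knop, 2018). Our reduction uses the common device of encoding vertices by integers with distinct differences. Its main point is that short activities can imitate long ones exactly when the budget leaves no slack.

**Theorem 5.3.** *The Deadline Problem for instances of the 2-DTCT Problem is W[1]-hard when parameterized by the pathwidth, and hence by the treewidth, of the edge diagram. This holds even if all prices are polynomially bounded integers.*

*Proof.* We reduce from the W[1]-hard problem of deciding whether a graph $G$ on the vertices $1,\dots,\nu$ has a clique of size $\kappa\geqslant2$. Put $a_i:=\nu^2i+i^2$ and $T:=a_\nu$. For $i<i'$, dividing $a_{i'}-a_i$ by $\nu^2$ gives the quotient $i'-i$ and the remainder $i'^2-i^2$. So this difference determines $i$ and $i'$.

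All crashable activities will have $h_j=0$. Call a schedule *exact* if it allots time $0$ or $k_j$ to each of them. We use three gadgets.

- A *ladder* of size $b$ has events $0,\dots,b$, activities $(i,i+1)$ with durations $\{0,1\}$, and activities $(i,i+2)$ with durations $\{0,2\}$. An exact schedule allots equal times to successive unit activities. So the possible times across the ladder are $0$ and $b$.
- For $1\leqslant a\leqslant T$, the *$a$-filter* is the series composition of $a-1$ ladders of size 1 and one ladder of each size $a+1,\dots,T+1$. In an exact schedule, the time across it can be any element of $\{0,\dots,T\}$ except $a$.
- For $Z\subseteq\{2,\dots,T\}$, the *$Z$-link* is the parallel composition of a fixed activity of duration 1 and the $a$-filters for all $a\in\{1,\dots,T\}\setminus Z$. Among the times $0,\dots,T$, it admits precisely those in $Z$.

Take events $s,v_1,\dots,v_\kappa,s'$. Join $s$ to each $v_\alpha$ by an $\{a_1,\dots,a_\nu\}$-link. For $\alpha<\beta$, join $v_\alpha$ to $v_\beta$ by a link for the set of all $a_{i'}-a_i$ such that $i<i'$ are adjacent in $G$. Join $v_\kappa$ to $s'$ by $T$ ladders of size 1 in series.

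In an exact schedule of length $T$, each $v_\alpha$ occurs at a time $a_{i_\alpha}$, and the vertices $i_1<\dots<i_\kappa$ are pairwise adjacent. Conversely, every clique of size $\kappa$ gives such a schedule.

It remains to enforce exactness through the prices. Every link contains a 1-filter, so each crashable activity lies on an $s$–$s'$–path of crashable activities. Choose one such path for each of them. Let $\varphi$ be the number of chosen paths, let $f_j\geqslant1$ be the number of those containing $j$, and set $c_j:=k_jf_j$. Give the fixed activities price 0. With sums taken over the crashable activities, a schedule $\sigma$ of length at most $T$ saves
$$\sum_{j:\ \sigma_j\geqslant k_j}f_jk_j\leqslant\sum_jf_j\sigma_j=\varphi\,t(\sigma)\leqslant\varphi T.$$
Equality holds throughout if and only if $\sigma$ is exact and has length $T$. Thus $B_{opt}(T)\leqslant\sum_jc_j-\varphi T$ if and only if $G$ has a clique of size $\kappa$.

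The size of the project and its prices are polynomial in $\nu$ and $\kappa$. After $s,v_1,\dots,v_\kappa,s'$ are deleted, each component of the diagram is a subgraph of the square of a path. The pathwidth is therefore at most $\kappa+4$. □

## References

Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1:225–245.

Berger, A., Bonifaci, V., Grandoni, F., and Schäfer, G. (2011). Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Mathematical Programming*, 128:355–372.

Cygan, M., Fomin, F. V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S. (2015). *Parameterized Algorithms*. Springer.

Daboul, S., Held, S., and Vygen, J. (2020). Approximating the discrete time-cost tradeoff problem with bounded depth. arXiv:2011.02446.

De, P., Dunne, E. J., Ghosh, J. B., and Wells, C. E. (1997). Complexity of the discrete time-cost tradeoff problem for project networks. *Operations Research*, 45:302–306.

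Deĭneko, V. G. and Woeginger, G. J. (2001). Hardness of approximation of the discrete time-cost tradeoff problem. *Operations Research Letters*, 29:207–210.

Dvořák, P. and Knop, D. (2018). Parameterized complexity of length-bounded cuts and multicuts. *Algorithmica*, 80:3597–3617.

Fulkerson, D. R. (1961). A network flow computation for project cost curves. *Management Science*, 7:167–178.

Greene, C. and Kleitman, D. J. (1976). The structure of Sperner $k$-families. *Journal of Combinatorial Theory, Series A*, 20:41–68.

Grigoriev, A. and Woeginger, G. J. (2004). Project scheduling with irregular costs: complexity, approximability, and algorithms. *Acta Informatica*, 41:83–97.

Gupta, A. and Tardos, É. (2000). A constant factor approximation algorithm for a class of classification problems. In *Proceedings of the 32nd Annual ACM Symposium on Theory of Computing*, pages 652–658.

Kelley, J. E. (1961). Critical path planning and scheduling: Mathematical basis. *Operations Research*, 9:296–320.

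Murota, K. (2003). *Discrete Convex Analysis*. SIAM, Philadelphia.

Skutella, M. (1998). Approximation algorithms for the discrete time-cost tradeoff problem. *Mathematics of Operations Research*, 23:909–929. Statement numbers refer to Report 514/1996, TU Berlin, revised November 1997.

Svensson, O. (2013). Hardness of vertex deletion and project scheduling. *Theory of Computing*, 9:759–781.
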